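# A One-Step Proof of Convergence for Rule Learning in Algorithmic Markov Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPERO procedure of Foo and van der Schaar learns which of finitely many rules to use for reconfiguring a system with unknown Markov dynamics. Their main theorem states that it converges to the optimal rule in steady state. We give a short and complete proof, in which a one-step inequality and the pigeonhole principle replace the worst-case chain, the product estimate along a path, and the division of time into blocks. The system has $M$ states, utility readings are unbiased with bounded variance, and each rule has a well-defined steady-state utility. Almost surely, the probability of drawing a suboptimal rule at time $t$ is then $O(t^{-1/M})$. No irreducibility, aperiodicity, or communication assumption is needed. Optimality is among the prescribed pure rules. Examples show that the theorem can fail if steady-state utilities depend on the initial state, or if mixed rules are allowed to compete.

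## 1. Introduction

A chain of classifiers that processes a changing data stream has to be reconfigured repeatedly, and the best reconfiguration algorithm depends on the state of the system. Foo and van der Schaar [1] call a map from states to algorithms a *rule*. Their procedure, Simultaneous Parameter Estimation and Rule Optimization (SPERO), draws rules at random, estimates the dynamics, and reinforces the rule that currently looks best. Their main theorem [1, Proposition 3] says that SPERO converges to the optimal rule.

The difficulty is that reinforcement suppresses exploration. In a system with $M$ states, a neglected rule is drawn at time $t$ with probability of order $t^{-1/M}$. Some states may be reachable only through several such unlikely draws in succession.

In this paper, we prove the theorem without estimating the probability of any sequence of draws. The proof has three parts.

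*(i) Exploration.* We give a visit at time $t$ the weight $(t+1)^{-k/M}$, for $k=0,\dots,M$. The states of infinite total weight form $M+1$ nested nonempty sets, so two consecutive sets coincide. A one-step inequality shows that this common set is closed and fully explored.

*(ii) Estimation.* One balance equation across that set shows that the estimated steady states put vanishing mass wherever the estimates are unreliable.

*(iii) Reinforcement.* Suboptimal rules are therefore reinforced only finitely often.

The statement in [1] leaves two points implicit. We take "optimal" to mean best among the prescribed pure rules, which is the target set for SPERO in [1, Section 4.3]. We also require each rule's steady-state utility to be independent of the initial state. This is weaker than the uniqueness presupposed in [1, Definition 3], where the steady state is identified with the eigenvector for eigenvalue 1. The theorem is false if either qualification is dropped.

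Section 2 discusses earlier arguments, and Section 3 describes the model. Section 4 contains the proof, Section 5 the counterexamples, and Section 6 the conclusions. The appendix proves the two standard probability facts that we use.

## 2. Review of Existing Works

*2.1. The Original Argument.* The only earlier argument for SPERO that we know is in the appendix of [1]. It selects a worst-case chain and a worst-case allocation of reinforcements. It then bounds a product of $M$ time-dependent probabilities and sums the bound over blocks of $M$ steps, obtaining a harmonic series. The observation that the $M$th root is matched to the harmonic series is due to [1], and we use it too.

That argument leaves three steps unproved: the reduction to the chosen chain, the passage from an infinite expected number of visits to infinitely many visits almost surely, and the passage from estimated transitions to estimated steady states. Moreover, its claim that every state is visited infinitely often can fail when some states cannot be reached from others. Lemma 1 below replaces that whole calculation, and Proposition 1 completes the proof.

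*2.2. Exploration in Markov Decision Processes.* Singh et al. [2] use the conditional Borel–Cantelli lemma to spread infinite exploration from a state to its successors. They require the exploration probabilities to have a divergent sum along the visits to each infinitely visited state. For SPERO, whose probabilities decay with global time, verifying this requirement is the main difficulty.

The closest result for global time that we know is due to Al Marjani et al. [3, Lemma 4]. They show that exploration at rate $t^{-1/(m+1)}$ suffices in a communicating process whose shortest paths have length at most $m$. Like [1], they work with multistep transition probabilities. Rokhlin [4] applies the conditional Borel–Cantelli lemma to time-weighted visit counts, using blocks of time, when the process is communicating and exploration does not decay.

Thus the exploration rate, the closed-set idea, and weighted counts all have precedents. Optimizing an estimated model is the classical certainty-equivalence method [5], and our passage to limit points is standard. Our contribution is the nested family of weights. It makes a one-step argument like that of [2] work at the rate $t^{-1/M}$, with no paths, blocks, or connectivity assumption.

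## 3. Background on Rules and SPERO

*3.1. States, Rules, and Utilities.* Let $\mathcal S$ be a set of $M$ states. Let $R_1,\dots,R_H$ be the *pure rules*, each a map from $\mathcal S$ to a finite set of algorithms. At time $t=0,1,\dots$, the system is in state $s_t$, an index $h_t$ is drawn, and the algorithm $a_t=R_{h_t}(s_t)$ is applied. The initial state is arbitrary. We write $\mathcal F_t$ for the history just before $h_t$ is drawn.

*Definition 1.* In an *algorithmic Markov system*, the law of $s_{t+1}$ given $\mathcal F_t$ and $h_t$ is $p(\cdot\mid s_t,a_t)$. A utility reading is then taken. Given $\mathcal F_t$, $h_t$, and $s_{t+1}$, it has mean $Q(s_{t+1})$ and variance at most a constant $\sigma^2$.

This makes explicit the model of [1, Sections 4.1, 4.2, and 4.4]. Rule $R_h$ has transition matrix $P_h(x,y)=p(y\mid x,R_h(x))$. Distributions are row vectors, and we write $\pi Q=\sum_x\pi(x)Q(x)$ and $P_h(x,L)=\sum_{y\in L}P_h(x,y)$.

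*Definition 2.* Rule $R_h$ has a *well-defined steady-state utility* $J_h$ if $\pi Q=J_h$ for every stationary distribution $\pi$ of $P_h$. When this holds for all rules, a rule is *optimal* if it maximizes $J_h$.

The condition is automatic when $P_h$ has a unique stationary distribution. Whenever the limiting distribution in [1, Definition 3] exists, it is stationary, so $J_h$ agrees with the utility defined there.

*3.2. The Procedure.* SPERO [1, Algorithm 1] keeps a count $c_t(h)$ for each rule, with $c_0(h)=1$. At time $t$, it draws $h_t=h$ with conditional probability

$$
r_t(h)=\frac{c_t(h)^{1/M}}{\sum_{g=1}^H c_t(g)^{1/M}}. \tag{1}
$$

Let $N_t(x,a)$ count the uses of algorithm $a$ in state $x$ before time $t$, and let $N_t(x,a,y)$ count those that led to $y$. The estimated transition matrices are

$$
\widehat P_{h,t}(x,y)=\frac{1+N_t(x,R_h(x),y)}{M+N_t(x,R_h(x))}. \tag{2}
$$

Each has positive entries, and hence a unique stationary distribution $\widehat\pi_{h,t}$. Let $\widehat Q_t(x)$ be the average of the readings taken so far in $x$, or zero if there are none. After each transition, SPERO adds one to the count of a rule that maximizes

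$$
\widehat J_{h,t}=\widehat\pi_{h,t}\widehat Q_t .
$$

Ties may be broken arbitrarily.

*3.3. Two Standard Facts.* The first fact is a form of Lévy's conditional Borel–Cantelli lemma [6], and the second is the martingale strong law [7]. In both, $(\mathcal G_t)$ is any filtration.

**Fact 1.** *Let $X_t\in[0,1]$ be $\mathcal G_{t+1}$-measurable. Almost surely, $\sum_t E[X_t\mid\mathcal G_t]=\infty$ implies $\sum_tX_t=\infty$.*

**Fact 2.** *Let $I_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and let $Z_t$ be $\mathcal G_{t+1}$-measurable. Suppose that, on $\{I_t=1\}$, $Z_t$ has conditional mean $\mu$ and conditional variance at most $\sigma^2$ given $\mathcal G_t$. Almost surely on $\{\sum_t I_t=\infty\}$, the running average of the $Z_t$ with $I_t=1$ tends to $\mu$.*

## 4. A One-Step Proof of Convergence

*4.1. Exploration of a Closed Set.*

**Lemma 1.** *Run SPERO on an algorithmic Markov system. Almost surely, there is a nonempty set $L\subseteq\mathcal S$ such that, for every $x\in L$ and every $h$, we have $P_h(x,L)=1$ and rule $R_h$ is drawn in state $x$ infinitely often.*

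*Proof.* Put $w_t=(t+1)^{-1/M}$. Every count lies between $1$ and $t+1$, so (1) gives $r_t(h)\ge w_t/H$. Define

$$
L_k=\Bigl\{x\in\mathcal S:\ \sum_t w_t^k\,\mathbf 1\{s_t=x\}=\infty\Bigr\},\qquad k=0,\dots,M.
$$

Then $L_0\supseteq\dots\supseteq L_M$, and $L_M\neq\emptyset$ because the harmonic series diverges. These $M+1$ sets have only $M$ possible sizes, so $L_k=L_{k-1}$ for some $k\ge1$. Call this set $L$.

For each of the finitely many tuples $(k,h,x,y)$ with $1\le k\le M$ and $P_h(x,y)>0$, apply Fact 1 to

$$
X_t=w_{t+1}^{k-1}\,\mathbf 1\{s_t=x,\ h_t=h,\ s_{t+1}=y\}.
$$

Since $w_{t+1}^{k-1}\ge w_t^{k-1}/2$, we have

$$
E[X_t\mid\mathcal F_t]\ \ge\ \frac{P_h(x,y)}{2H}\,w_t^k\,\mathbf 1\{s_t=x\}. \tag{3}
$$

Almost surely, therefore, $x\in L_k$ implies $\sum_tX_t=\infty$. In that case $R_h$ is drawn in $x$ infinitely often, and $y\in L_{k-1}$. Taking the $k$ with $L_k=L_{k-1}=L$ proves both claims. □

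*4.2. Convergence to the Optimal Rule.* Part (b) below is the main theorem of [1].

**Proposition 1.** *Run SPERO on an algorithmic Markov system. The following statements hold almost surely.*

*(a) For every $h$, the sequence $\widehat J_{h,t}$ is bounded, and each of its limit points equals $\pi Q$ for some stationary distribution $\pi$ of $P_h$.*

*(b) Suppose that every rule has a well-defined steady-state utility. Then $\widehat J_{h,t}\to J_h$ for every $h$, and $r_t(h)=O(t^{-1/M})$ for every suboptimal $R_h$, with a random implied constant. In particular, the probability of drawing an optimal pure rule tends to one.*

*Proof.* (a) Fix $h$, and call $x$ *sampled* if $N_t(x,R_h(x))\to\infty$. By Lemma 1, every state of $L$ is sampled.

Apply Fact 2 to the transition indicators, with $\mathcal G_t=\sigma(\mathcal F_t,h_t)$, and to the readings, with $\mathcal G_t=\sigma(\mathcal F_t,h_t,s_{t+1})$. It shows that every estimate updated infinitely often tends to its true value. Every other estimate is eventually constant. Hence $\widehat P_{h,t}$ and $\widehat Q_t$ have finite limits $P'$ and $Q'$, and $\widehat J_{h,t}$ is bounded. At a sampled state, $P'$ and $Q'$ agree with $P_h$ and $Q$. At an unsampled state, the row of $P'$ is strictly positive, by (2).

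By compactness, every limit point of $\widehat J_{h,t}$ has the form $\pi Q'$, where $\pi$ is a limit point of $\widehat\pi_{h,t}$. Passing to the limit in the stationarity equation gives $\pi=\pi P'$. Since $P'(x,L)=1$ for $x\in L$,

$$
\pi(L)=\pi(L)+\sum_{x\notin L}\pi(x)P'(x,L). \tag{4}
$$

An unsampled state $x$ lies outside $L$ and has $P'(x,L)>0$, so (4) forces $\pi(x)=0$. Thus $\pi$ is supported on sampled states, which gives $\pi P_h=\pi P'=\pi$ and $\pi Q'=\pi Q$.

(b) By (a), $\widehat J_{h,t}\to J_h$ for every $h$. As there are finitely many rules, eventually only optimal rules are reinforced. The count of a suboptimal rule $R_h$ therefore stops at a finite value $c$. Some count is at least $t/H$, so (1) gives $r_t(h)\le(cH/t)^{1/M}$ for $t\ge1$. □

The appendix of [1] also asserts that all parameters are estimated perfectly in the limit. This follows whenever the states communicate.

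**Corollary 1.** *Suppose that every state can be reached from every other, with positive probability, by some sequence of pure rules. Almost surely, every rule is drawn in every state infinitely often, $\widehat Q_t\to Q$, and $\widehat P_{h,t}\to P_h$ for every $h$.*

*Proof.* The only nonempty set closed under all rules is $\mathcal S$. Hence $L=\mathcal S$ in Lemma 1, and Fact 2 applies to every estimate. □

## 5. Scope of the Convergence Theorem

We now justify the two qualifications made in the introduction. In these examples, readings are exact and each rule always uses its own algorithm.

*Example 1 (utility that depends on the initial state).* Suppose that we drop the condition in Definition 2 and value each rule by its limiting distribution from the state numbered $S_1$, as in the formula of [1, Definition 3].

Take three states and start at $S_1$. From there, $R_1$ leads to $S_2$ and $R_2$ leads to $S_3$. Both $S_2$ and $S_3$ are absorbing under both rules. Let $Q(S_1)=Q(S_3)=0$, and consider the two systems with $Q(S_2)=1$ and $Q(S_2)=-1$. They have different unique optimal rules. With probability $1/2$, the first draw is $R_2$, after which SPERO has the same law in both systems. It therefore fails with probability at least $1/4$ in one of them.

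Assuming communication does not remove the problem. Take two states with utilities $0$ and $1$. Let $R_1$ stay in place, and let $R_2$ move to a uniformly random state. Their values are $Q(S_1)$ and $1/2$, so the optimal rule depends on which state is numbered first. From a given initial state, with ties broken by rule index, SPERO does not depend on that numbering. It therefore fails with probability at least $1/2$ for one numbering.

*Example 2 (a mixture that beats every pure rule).* Take three states with utilities $(0,1,8)$ and two rules with deterministic transitions

$$
R_1:\ (S_1,S_2,S_3)\mapsto(S_2,S_2,S_1),\qquad
R_2:\ (S_1,S_2,S_3)\mapsto(S_1,S_3,S_1).
$$

Their unique stationary distributions are concentrated at $S_2$ and $S_1$, respectively. Thus $J_1=1$ and $J_2=0$, and SPERO converges to $R_1$. Drawing each rule with probability $1/2$ at every step gives the stationary distribution $(2/5,2/5,1/5)$, whose utility is $2$. This is an instance of Parrondo's paradox [8].

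Consequently, the claims in [1, Lemma 1 and Proposition 1], that steady states are linear in the mixture and that some pure rule is optimal among all mixtures, fail for general sets of rules. Our proof uses neither claim. In any system where a pure rule is optimal among all mixtures, the rules selected in Proposition 1(b) have that property too.

## 6. Conclusions

We proved that SPERO concentrates almost surely on the best prescribed pure rules in every algorithmic Markov system whose rules have well-defined steady-state utilities. The pigeonhole principle and inequality (3) produce a closed, fully explored set, and equation (4) removes the influence of unsampled states. The argument also accounts for the $M$th root in the procedure: it provides $M+1$ levels of weight, one more than the number of states.

## Appendix

### Proofs of the Standard Facts

These are the usual arguments, included for completeness.

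*Proof of Fact 1.* For an integer $n\ge1$, let $B_t=\{\sum_{u<t}X_u\le n\}\in\mathcal G_t$. Then

$$
E\sum_t\mathbf 1_{B_t}E[X_t\mid\mathcal G_t]=E\sum_t\mathbf 1_{B_t}X_t\le n+1. \tag{A.1}
$$

On $\{\sum_tX_t\le n\}$ every $B_t$ occurs, so $\sum_tE[X_t\mid\mathcal G_t]$ is almost surely finite there. Take the union over $n$. □

*Proof of Fact 2.* Put $n_t=\max(1,I_0+\dots+I_t)$. The partial sums of $\sum_t I_t(Z_t-\mu)/n_t$ form a martingale with second moments at most $\sigma^2\sum_{n\ge1}n^{-2}$, so they converge almost surely. On $\{n_t\to\infty\}$, Kronecker's lemma gives $n_t^{-1}\sum_{u\le t}I_u(Z_u-\mu)\to0$. □
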